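# The Support Condition in Atomless $L_p$, $2<p<\infty$: Compact Connected Sets Are Convex

Claude

*Autonomous unpublished manuscript*

Let $2<p<\infty$ and let $\mu$ be an atomless $\sigma$-finite measure. We prove that a compact connected subset of $L_p(\mu)$ is convex if it satisfies the support condition with respect to a ball, that is, if it is uniformly prox-regular. A local form of this result holds in $L_p(\mu)$, in the Sobolev space $W_0^{1,p}$ with the gradient norm, and in the Hardy space $H^p$. For a compact connected $A\subset L_p(\mu)$, the intersection of $A$ with a moving ball of fixed radius is continuous, or has a continuous selection, only if $A$ is convex. For noncompact subsets of $L_p(\mu)$ with the support condition we bound the modulus of nonconvexity in terms of the deviation from finite dimensional subspaces. The order of the bound is exact for $p\ge4$.

*Keywords:* support condition, prox-regularity, intersection operator, splitting problem, modulus of nonconvexity, measure of noncompactness

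*Mathematics Subject Classification:* 41A65, 46B20, 52A30, 54C65

## 1. Introduction

Ivanov [6] proved that the intersection of a set $A$ with a uniformly convex body $C$ depends continuously on the pair, and has a continuous selection, provided that $A$ satisfies the support condition with respect to a dilate of $C$ by a fixed factor greater than one. He applied this to the splitting problem of Repovš and Semenov [11]. Earlier results of Balashov and Repovš [2] were based on the modulus of nonconvexity and needed a space whose modulus of convexity is of the second order. The approach of [6] removes this restriction, so it covers the spaces $L_p$ with $p>2$.

We ask which nonconvex sets are gained in these spaces. There are some, for example the complement of an open ball. But is there a compact connected one? If not, could another hypothesis give continuity of the intersection operator for such a set? When the measure is atomless and $C$ is a ball, both answers are negative.

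An example shows the mechanism. In $L_4[-1,1]$ take the parabola $a(s)=s\operatorname{sgn}(\cdot)+s^2$, $|s|\le1$, and the point $z=2\cdot1_{[-h,h]}$, $0<h<1$. The even function
$$\|z-a(s)\|^4=32h-16hs^2+O(s^4)$$
has no minimum at $s=0$. So $z$ has at least two nearest points, although $z\to a(0)$ as $h\to0$. We show that concentration on small sets detects every kind of local nonconvexity of a compact set, with no assumptions on its smoothness or dimension. We also estimate how far from finite dimensional a nonconvex set has to be in order to escape this effect.

Sets near which the metric projection is unique were studied by Federer [5] in $\mathbb R^n$, and by Bernard, Thibault and Zlateva [3] and Balashov and Ivanov [1] in Banach spaces. The closest results known to us belong to approximation theory. Rozema and Smith [12] obtained uniqueness near finite dimensional manifolds whose curvature, measured against the unit ball, is bounded. Chui and Smith [4] proved uniqueness near embedded $C^2$ copies of $\mathbb R^n$ in a Hilbert space and showed that this does not extend to all uniformly smooth spaces. Vlasov [13] proved that a boundedly compact set in a smooth Banach space is convex if *every* point of the space has a unique nearest point in it. Our Theorem 3.3 is a local counterpart of Vlasov's theorem, and it is false in a Hilbert space.

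Section 2 contains definitions and elementary inequalities. The results are stated in Section 3. Sections 4 and 5 give the upper and the lower estimate for the modulus of nonconvexity. Section 6 treats Sobolev and Hardy spaces, and Section 7 completes the proofs. Section 8 shows that the assumptions on $p$ and $\mu$ are needed.

## 2. The support condition in $L_p$

Spaces are considered over $\mathbb R$, measures are nonzero and $\sigma$-finite, and the sets $A$ are nonempty. We write $\mathfrak B_R(c)$ for a closed ball, $\mathfrak B_R=\mathfrak B_R(0)$, $\varrho(z,A)$ for the distance from $z$ to $A$, and $P(z,A)$ for the set of nearest points. A unit vector $x$ is a *unit proximal normal* at $a\in A$ if $a\in P(a+tx,A)$ for some $t>0$.

For a convex body $C$, the class $\mathcal S(C)$ of [6] consists of the closed sets $A$ with the *support condition*: for $a\in A$, $c\in C$ and $t\in(0,1)$,
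$$(A-a)\cap t(\operatorname{int}C-c)=\emptyset\quad\Rightarrow\quad(A-a)\cap(\operatorname{int}C-c)=\emptyset .$$

**Proposition 2.1** ([6, Lemmas 2.3, 3.6, 3.7, Proposition 3.12, Theorem 4.3]). *For a closed subset $A$ of a uniformly convex Banach space and $R>0$ the following are equivalent:*

(i) *$A\in\mathcal S(\mathfrak B_R)$;*

(ii) *$\varrho(a+Rx,A)\ge R$ for every $a\in A$ and every unit proximal normal $x$ at $a$;*

(iii) *$P(\cdot,A)$ is single-valued and continuous on $\{z\mid0<\varrho(z,A)<R\}$.*

*Closed convex sets have these properties. If they hold and $0<r<R$, then $z\mapsto A\cap\mathfrak B_r(z)$ is Hausdorff continuous on $A+\mathfrak B_r$ and has a continuous selection.*

We need a local version of (ii).

**Definition 2.2.** A closed set $A$ is *$R$-supported on $U$* if for each $z\in U\setminus A$ there is $a\in P(z,A)$ such that $\varrho\big(a+R\frac{z-a}{\|z-a\|},A\big)\ge R$.

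The *modulus of nonconvexity* [2] of $A$ is
$$\gamma_A(\varepsilon)=\sup\left\{\varrho\left(\tfrac{a+a'}2,A\right)\ \middle|\ a,a'\in A,\ \|a-a'\|\le\varepsilon\right\}.$$
We also put
$$\chi(A)=\inf\{\chi>0\mid A\subset F+\mathfrak B_\chi\text{ for some finite dimensional subspace }F\}.$$
For bounded sets this is the Hausdorff measure of noncompactness. In particular, it vanishes on compact sets.

Until Section 8 we assume that $2<p<\infty$ and that $E$ is a closed subspace of $L_p(\mu;\mathbb R^m)$, where $\mathbb R^m$ is Euclidean. Such a space is uniformly convex. Denote
$$Jx=|x|^{p-2}x,\qquad Q_x(d)=\int|x|^{p-2}|d|^2\,d\mu,\qquad K=p\,2^p,\qquad\varepsilon_p=\frac1{600K}.$$
For a unit vector $x$, the functional $Jx$ has norm one and $\langle Jx,x\rangle=1$. Hölder's inequality gives
$$Q_x(d)\le\|x\|^{p-2}\|d\|^2,\qquad\Big(\int|x|^{p-1}|d|\,d\mu\Big)^2\le\|x\|^p\,Q_x(d).\tag{1}$$
Moreover,
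$$\frac p2\,Q_x(d)\le\|x+d\|^p-\|x\|^p-p\langle Jx,d\rangle\le pK\big(Q_x(d)+\|d\|^p\big).\tag{2}$$
The left inequality follows pointwise from the convexity of $r\mapsto r^{p/2}$, applied at $|x|^2$ and $|x+d|^2$. The right one holds because the pointwise Taylor remainder is at most $\frac{p(p-1)}2(|x|+|d|)^{p-2}|d|^2$. In particular,
$$\|x\|=1,\quad\|x-d\|\ge1\quad\Rightarrow\quad\langle Jx,d\rangle\le K\big(Q_x(d)+\|d\|^p\big).\tag{3}$$

**Lemma 2.3.** *Let $A\subset E$ be closed. If $2R\langle Jx,d\rangle\le Q_x(d)$ for all $a\in A$, all unit proximal normals $x$ at $a$ and all $d\in A-a$, then $A\in\mathcal S(\mathfrak B_R)$.*

**Proof.** The left inequality in (2) gives $\|x-d/R\|\ge1$. This is (ii) of Proposition 2.1. □

The next estimate is of a known type, see [7, Lemma 3.1].

**Lemma 2.4.** *Let $A\subset E$ be $1$-supported on $U$. If $b,b'\in A$, $\|b-b'\|\le\ell\le1$ and $z=\frac{b+b'}2\in U$, then $\varrho(z,A)\le2K\ell^2$.*

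**Proof.** Let $t=\varrho(z,A)>0$, take $a$ from Definition 2.2 and put $x=(z-a)/t$. Since $t\le\ell/2$, both $b-a$ and $b'-a$ have norm at most $\ell$. Averaging (3) for these two vectors and using (1), we get $t=\langle Jx,z-a\rangle\le2K\ell^2$. □

## 3. Main results

**Theorem 3.1.** *Let $2<p<\infty$ and let $\mu$ be atomless. If a set $A\subset L_p(\mu)$ belongs to $\mathcal S(\mathfrak B_1)$, then*
$$\gamma_A(\varepsilon)\le C_p\left(\varepsilon\,\chi(A)^{1/2}+\varepsilon^2\chi(A)^{1-2/p}\right),\qquad0<\varepsilon\le\varepsilon_p,\tag{4}$$
*where $C_p$ depends only on $p$.*

**Theorem 3.2.** *Let $p$ and $\mu$ be as in Theorem 3.1, $0<\varepsilon\le1$ and $0<\chi\le\varepsilon^2$. There is a set $A\in\mathcal S(\mathfrak B_1)$ in $L_p(\mu)$ such that*
$$\chi(A)\le\chi,\qquad\gamma_A(\varepsilon)\ge\frac{\varepsilon\sqrt\chi}{1200\pi^2p}.$$

For $p\ge4$, $0<\varepsilon\le\varepsilon_p$ and $\chi>0$, these theorems and Lemma 2.4 give
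$$\sup\{\gamma_A(\varepsilon)\mid A\in\mathcal S(\mathfrak B_1),\ \chi(A)\le\chi\}\asymp\varepsilon\min\{\varepsilon,\sqrt\chi\},$$
with constants depending only on $p$. For $2<p<4$ we do not know whether the second term in (4) is needed.

**Theorem 3.3.** *Let $2<p<\infty$ and let $E$ be one of the following spaces: $L_p(\mu)$ with atomless $\mu$; $W_0^{1,p}(\Omega)$ with the norm $(\int|\nabla f|^p)^{1/p}$, where $\Omega\subset\mathbb R^m$ is bounded and open; the Hardy space $H^p$ of the disc. Let $A\subset E$ be closed.*

(i) *Suppose that $a_*\in A$ has a compact neighborhood in $A$ and that $P(z,A)$ is a singleton for all $z$ near $a_*$. Then $A\cap\mathfrak B_r(a_*)$ is convex for all small $r>0$.*

(ii) *Suppose that $A$ is locally compact. Then $A\in\mathcal S(\mathfrak B_R)$ if and only if the connected components of $A$ are convex and their pairwise distances are at least $2R$.*

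Thus, in these spaces, every compact connected nonconvex set is approached by points having more than one nearest point in it.

**Theorem 3.4** (On the intersection operator and the splitting problem). *Let $2<p<\infty$, let $\mu$ be atomless, let $A\subset L_p(\mu)$ be compact, and fix $R>0$. Put $X=A+\mathfrak B_R$. The following are equivalent:*

(i) *the multifunction $z\mapsto A\cap\mathfrak B_R(z)$ is Hausdorff continuous on $X$;*

(ii) *there are continuous maps $a:X\to A$ and $b:X\to\mathfrak B_R$ with $a(z)+b(z)=z$ for all $z\in X$;*

(iii) *$A$ is a finite union of convex sets whose pairwise distances exceed $2R$.*

Note that (ii) says precisely that the multifunction in (i) has a continuous selection. The support condition is not assumed in this theorem.

## 4. Proof of Theorem 3.1

We restrict all functions to a small, evenly distributed set. Up to an error governed by $\chi(A)$, this shrinks $A$ by a factor $\lambda$. Inequality (3) survives the restriction, so the admissible curvature of $A$ is multiplied by $\lambda$. The term $\|d\|^p$ allows this argument only for short chords.

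The following lemma passes from short chords to long ones. It is a quantitative form of an observation of Balashov and Repovš [2, Section 2], proved there for complements of convex bodies, that nonconvexity is at least of the second order.

**Lemma 4.1.** *Let $q$ be a seminorm on $E$, $D\subset E$, $a_0,a_1\in D$ and $c=\frac{a_0+a_1}2$. Let $0<\varepsilon\le\varepsilon_p$, $0\le\eta\le\varepsilon$ and $q(a_0-a_1)\le\varepsilon+\eta$. Put $\Delta(z)=\inf_{w\in D}q(z-w)$. Let $\Gamma(\ell)$ be the supremum of $\Delta(z)$ over all $z=\frac{b+b'}2$ such that*
$$b,b'\in D,\qquad q(b-b')\le\ell,\qquad q(z-c)\le14\varepsilon.\tag{5}$$
*Suppose that*
$$\Gamma(\ell)\le2K(\ell+\eta)^2+\eta,\qquad0<\ell\le22\varepsilon.\tag{6}$$
*Then $\Delta(c)\le4^N\Gamma(2^{1-N}\varepsilon+20\eta)$ for every integer $N\ge0$ with $2^N\eta\le\varepsilon$.*

**Proof.** Denote
$$s_k=\frac{2\varepsilon}{2^k+1},\qquad\ell_k=s_k+20\eta,\qquad r_k=\sum_{0\le j<k}\ell_j,\qquad h_k=\frac{\ell_{k+1}}2-\frac{\ell_k}4 .$$
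Then $r_N\le4\varepsilon+20N\eta\le14\varepsilon$ and $h_k\le\ell_k/4$. Since $s_{k+1}-s_k/2\ge s_k^2/(8\varepsilon)$, inequality (6) and the choice of $\varepsilon_p$ yield
$$\Gamma(\ell_k)\le4Ks_k^2+1764K\eta^2+\eta<\frac{s_k^2}{16\varepsilon}+5\eta\le h_k .$$
For $k\le N$ let $\mathcal P_k$ consist of the pairs $b,b'\in D$ with $q(b-b')\le\ell_k$ whose midpoint $z$ satisfies $q(z-c)\le r_k$. Let $\Gamma_k$ be the supremum of $\Delta$ over these midpoints. Then $\Gamma_k\le\Gamma(\ell_k)$ and $(a_0,a_1)\in\mathcal P_0$. So it is enough to show that $\Gamma_k\le4\Gamma_{k+1}$ for $k<N$.

Take $(b,b')\in\mathcal P_k$ with midpoint $z$, and let $0<\theta<h_k-\Gamma(\ell_k)$. Choose $w\in D$ with $q(w-z)\le\Delta(z)+\theta\le h_k$. The pairs $(b,w)$ and $(w,b')$ have $q$-length at most $\ell_k/2+h_k\le\ell_{k+1}$, and their midpoints are within $\ell_k$ of $z$. Hence they belong to $\mathcal P_{k+1}$.

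Choose $w_0,w_1\in D$ within $\Gamma_{k+1}+\theta\le h_k$ of these two midpoints. Then $q(w_0-w_1)\le\ell_k/2+2h_k=\ell_{k+1}$, and the point $z'=\frac{w_0+w_1}2$ satisfies
$$q(z'-z)\le\tfrac12(\Delta(z)+\theta)+\Gamma_{k+1}+\theta\le\ell_k .$$
Thus $(w_0,w_1)\in\mathcal P_{k+1}$ and $\Delta(z)\le q(z-z')+\Gamma_{k+1}$. It follows that $\Delta(z)\le4\Gamma_{k+1}+3\theta$. Let $\theta\to0$. □

**Proposition 4.2.** *Let $E=L_p(\mu)$ with atomless $\mu$, and let $A\subset E$ be closed. Let $a_0,a_1\in A$, $\|a_0-a_1\|\le\varepsilon$, $0<\varepsilon\le\varepsilon_p$ and $c=\frac{a_0+a_1}2$. Suppose that $A$ is $1$-supported on $U=\mathfrak B_{50\varepsilon}(c)$, and put $D=A\cap U$. Then*
$$\varrho(c,A)\le C_p\left(\varepsilon\,\chi(D)^{1/2}+\varepsilon^2\chi(D)^{1-2/p}\right).$$

**Proof.** Fix $\chi>\chi(D)$ and put
$$\lambda=\frac{\chi^{1/2}}\varepsilon+\chi^{1-2/p},\qquad\eta=\frac{4\chi}\lambda .$$
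We have to prove that $\varrho(c,A)\le C_p\varepsilon^2\lambda$. For $\lambda>1$ this follows from Lemma 2.4, so let $\lambda\le1$. Since $\chi\le\varepsilon^2\lambda^2$ and $\chi^{p-2}\le\lambda^p$, we have
$$\eta\le4\varepsilon^2\lambda\le\varepsilon,\qquad\eta^{p-2}\le4^{p-2}\lambda^2.\tag{7}$$

*Step 1: the seminorm.* The set $D$ is bounded, so it has a finite $\chi$-net of simple functions. Therefore $D\subset F+\mathfrak B_\chi$, where $F$ is spanned by the indicators of finitely many disjoint sets $\Omega_i$ of finite measure. As $\mu$ is atomless, there is a set $S$ with $\mu(S\cap\Omega_i)=\lambda^p\mu(\Omega_i)$ for all $i$. Let $T$ be the complement of $S$. The seminorm
$$q(v)=\lambda^{-1}\|1_Sv\|$$
coincides with the norm on $F$. Consequently,
$$\big|\,q(v-v')-\|v-v'\|\,\big|\le2\chi+2\chi/\lambda\le\eta,\qquad v,v'\in\operatorname{co}D.\tag{8}$$

We use the notation of Lemma 4.1. Let $b,b',z$ satisfy (5) with $\ell\le22\varepsilon$. By (8), $\|b-b'\|\le\ell+\eta\le23\varepsilon$ and $\|z-c\|\le15\varepsilon$. Hence $\emptyset\ne P(z,A)\subset D$. Now Lemma 2.4 and (8) give (6).

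*Step 2: a better estimate for short chords.* We claim that
$$\Gamma(\ell)\le K\left(\lambda\ell^2+\frac{(\ell+\eta)^p}\lambda\right),\qquad0<\ell\le22\varepsilon.\tag{9}$$
Let $b,b',z$ be as above, with $\Delta=\Delta(z)>0$. Choose $w_n\in D$ such that $q(z-w_n)\le\ell/2$ and $q(z-w_n)\to\Delta$. Put
$$z_n=1_Sz+1_Tw_n .$$
We have $\|z_n-w_n\|=\lambda q(z-w_n)\le11\varepsilon$ and, by (8), $\|w_n-c\|\le26\varepsilon$. So $z_n$ and its nearest points in $A$ lie in $U$. Also $z_n\notin A$, because $q(z-z_n)=0<\Delta$.

Let $b_n\in P(z_n,A)\subset D$ be given by Definition 2.2, and put $t_n=\|z_n-b_n\|$, $x_n=(z_n-b_n)/t_n$. Then
$$\lambda\Delta\le\lambda q(z-b_n)=\|1_S(z_n-b_n)\|\le t_n\le\lambda q(z-w_n)\to\lambda\Delta.\tag{10}$$
Thus $t_n\to\lambda\Delta$ and $\|1_Sx_n\|\to1$. Hence $\|1_Tx_n\|\to0$.

Let $d$ be $b-b_n$ or $b'-b_n$. By (10), $q(d)\le\ell$, and by (8), $\|d\|\le\ell+\eta$. Applying (1) separately on $S$ and $T$ and using $p>2$, we obtain
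$$Q_{x_n}(d)\le\|1_Sd\|^2+\|1_Tx_n\|^{p-2}\|d\|^2\le\lambda^2\ell^2+o(1).$$
Averaging (3) over the two choices of $d$ gives
$$\langle Jx_n,z-b_n\rangle\le K\big(\lambda^2\ell^2+(\ell+\eta)^p\big)+o(1).$$
The left side equals $t_n+\langle Jx_n,1_T(z-w_n)\rangle$, which tends to $\lambda\Delta$. This proves (9).

*Step 3: return to the chord $[a_0,a_1]$.* Let $N$ be the largest integer with $2^N\eta\le\varepsilon$. Then $2^{1-N}\varepsilon+20\eta\le\min\{24\eta,22\varepsilon\}$ and $4^N\le\varepsilon^2/\eta^2$. By (8), Lemma 4.1 and (9),
$$\varrho(c,A)\le\eta+\Delta(c)\le\eta+25^pK\varepsilon^2\left(\lambda+\frac{\eta^{p-2}}\lambda\right).$$
By (7), the right side is at most $C_p\varepsilon^2\lambda$. □

If $A\in\mathcal S(\mathfrak B_1)$, then $A$ is $1$-supported on $U$ by Proposition 2.1, since $\varrho(\cdot,A)\le51\varepsilon<1$ on $U$. Also $\chi(D)\le\chi(A)$. This proves Theorem 3.1.

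## 5. Proof of Theorem 3.2

We thicken a planar set with a wavy boundary in such a way that the waves die out away from the plane.

Multiplying $\mu$ by a constant, we may choose disjoint sets $\Omega_\pm$ of measure $\frac12$. Put $e_1=1_{\Omega_+}+1_{\Omega_-}$ and $e_2=1_{\Omega_+}-1_{\Omega_-}$. Fix $\Lambda\ge1$ and $0<\kappa\le\frac1{60p}$. Every $f\in L_p(\mu)$ has a unique representation
$$f=ye_1+se_2+\frac\kappa\Lambda\,g,\qquad\int e_1g\,d\mu=\int e_2g\,d\mu=0 .$$
We call $(y,s,g)$ the coordinates of $f$. They satisfy $|y|,|s|\le\|f\|$ and $\kappa\|g\|\le3\Lambda\|f\|$. The product $e_2f$ has coordinates $(s,y,e_2g)$.

Consider the function
$$H(s,n)=7n+(1-n)^2(2+\cos s).$$
On $\mathbb R\times[0,1]$ we have $|H_s|\le1$ and $1\le H_n\le7$. The function $H+\frac32s^2$ is convex there, because the diagonal entries of its Hessian are at least $2$ and the mixed entry is at most $2$ in absolute value. Define
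$$n(f)=\|g\|^p,\qquad G(f)=y+\kappa H(s,n(f)),\qquad A_0=\{f\mid n(f)\le1,\ G(f)\le0\}.$$

**Lemma 5.1.** *$A_0\in\mathcal S(\mathfrak B_R)$ for $R=(300p\kappa\Lambda)^{-1}$.*

**Proof.** We verify the condition of Lemma 2.3. Let $x$ be a unit proximal normal at $a\in A_0$, and let $d\in A_0-a$. The constraints are of class $C^1$, and the derivatives of the active ones are linearly independent. By the Lagrange multiplier rule, $Jx$ is a nonnegative combination of these derivatives.

Suppose that $n(a)=1$. The convex function $y+7\kappa n(f)$ is nonpositive on $A_0$ and has the same value and derivative at $a$ as $G$. The function $n(\cdot)$ is convex too. Hence $\langle Jx,d\rangle\le0$, and there is nothing more to check.

Suppose that $n(a)<1$. Then $G(a)=0$ and $Jx=u/\|u\|$, where $u=G'(a)\in L_{p/(p-1)}(\mu)$. Let $(y,s,g)$ and $(\dot y,\dot s,\dot g)$ be the coordinates of $a$ and $d$. We have
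$$\langle u,d\rangle=\dot y+\kappa H_s\dot s+\kappa pH_n\langle Jg,\dot g\rangle.\tag{11}$$
This formula holds for every vector $d$, so $\|u\|\le23p\Lambda$.

Put $w=\int|g|^{p-1}|\dot g|\,d\mu$. From $G(a+d)\le G(a)$, the convexity of $H+\frac32s^2$, and inequalities (2) and (1), we get
$$\langle u,d\rangle\le\kappa\left(\tfrac32\dot s^2-\tfrac p2H_nQ_g(\dot g)\right)\le\kappa\left(\tfrac32\dot s^2-w^2\right).\tag{12}$$
We may assume that $\langle u,d\rangle>0$. Then $w\le2|\dot s|$.

Both $|\langle u,d\rangle|$ and $|\langle u,e_2d\rangle|$ are at most $I=\int|u||d|\,d\mu$. Applying (11) to $d$ and to $e_2d$ and using $15p\kappa\le\frac14$, we find
$$|\dot y|\le I+\tfrac14|\dot s|,\qquad|\dot s|\le I+\kappa|\dot y|+\tfrac14|\dot s| .$$
Therefore $|\dot s|\le2I$. By (1), $I^2\le\|u\|^2Q_x(d)$. Now (12) gives
$$\langle Jx,d\rangle\le6\kappa\|u\|Q_x(d)\le138p\kappa\Lambda\,Q_x(d)\le\frac{Q_x(d)}{2R}.\qquad\square$$

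Clearly $\chi(A_0)\le\kappa/\Lambda$. The points $-\kappa e_1\pm\pi e_2$ belong to $A_0$. Every $f\in A_0$ satisfies $|s|\ge\pi/2$ or $y\le-2\kappa$, so $\|f+\kappa e_1\|\ge\kappa$. Thus $\gamma_{A_0}(2\pi)\ge\kappa$. Take
$$\tau=\frac\varepsilon{2\pi},\qquad\Lambda=\frac\varepsilon{\sqrt\chi},\qquad\kappa=\frac\tau{300p\Lambda},\qquad A=\tau A_0 .$$
Then $A\in\mathcal S(\mathfrak B_1)$, $\chi(A)\le\tau\kappa/\Lambda\le\chi$, and $\gamma_A(\varepsilon)\ge\tau\kappa=\varepsilon\sqrt\chi/(1200\pi^2p)$. Theorem 3.2 is proved.

## 6. Sobolev and Hardy spaces

We identify $W_0^{1,p}(\Omega)$ with a subspace of $L_p(\Omega;\mathbb R^m)$ through $f\mapsto\nabla f$, and $H^p$ with a subspace of $L_p(\mathbb T;\mathbb R^2)$ through boundary values. These subspaces are not invariant under multiplication by indicators. We use oscillating multipliers instead.

**Lemma 6.1.** *Let $E$ be one of these two spaces and let $\omega>0$. There are $\lambda\in(0,1]$ and $\nu\in(0,\omega\lambda]$ such that for every unit vector $x\in E$ there are unit vectors $x_n\in E$ with*
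$$\langle Jx_n,d\rangle\to\lambda\langle Jx,d\rangle,\qquad Q_{x_n}(d)\to\nu\,Q_x(d),\qquad d\in E.\tag{13}$$

**Proof.** Fix $M>1/(p-2)$ and let $r\in(0,1)$. In the Sobolev case write $x=\nabla\psi$ and put $g(s)=c_r|1-re^{is}|^{-M}$. In the Hardy case let $\psi$ be the angular variable and put $g(s)=c_r(1-re^{is})^{-M}$. Choose $c_r>0$ so that $|g|^p$ has mean value $1$ over a period. Let $\lambda$ and $\nu$ be the mean values of $|g|^{p-2}g$ and $|g|^{p-2}$.

For $\alpha,\beta>0$ with $\alpha+\beta>1$, the mean value of $(1-re^{is})^{-\alpha}(1-re^{-is})^{-\beta}$ is
$$\sum_{k\ge0}\binom{k+\alpha-1}k\binom{k+\beta-1}kr^{2k}\asymp(1-r)^{1-\alpha-\beta},\qquad r\to1 .$$
Hence $\lambda>0$, $\lambda\asymp(1-r)^{1/p}$ and $\nu\asymp(1-r)^{2/p}$. Fix $r$ so close to $1$ that $\lambda\le1$ and $\nu\le\omega\lambda$.

The function $g(n\psi)x$ belongs to $E$. In the Sobolev case it is the gradient of $\int_0^\psi g(ns)\,ds$. In the Hardy case the multiplier is bounded and analytic.

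Let $h$ be an integrable function vanishing where $x=0$. The image of $h\,d\mu$ under $\psi$ is absolutely continuous. In the Sobolev case this holds because $\nabla\psi=0$ almost everywhere on the preimage of a Borel null set [10, Theorem 6.19]. By the Riemann–Lebesgue lemma and approximation by trigonometric polynomials,
$$\int\Phi(n\psi)h\,d\mu\to\overline\Phi\int h\,d\mu$$
for every continuous $2\pi$-periodic $\Phi$ with mean value $\overline\Phi$. Taking $\Phi=|g|^p$, $|g|^{p-2}g$ and $|g|^{p-2}$, we see that $\|g(n\psi)x\|\to1$ and that the normalized vectors satisfy (13). □

**Proposition 6.2.** *Let $E$ be $W_0^{1,p}(\Omega)$ or $H^p$, and let $A,a_0,a_1,\varepsilon,c,U,D$ be as in Proposition 4.2. If $D$ is compact, then $c\in A$.*

**Proof.** We apply Lemma 4.1 with $q=\|\cdot\|$ and $\eta=0$. Let $b,b',z$ satisfy (5) with $\ell\le22\varepsilon$, and suppose that $t=\varrho(z,A)>0$. Take $a\in P(z,A)$ from Definition 2.2 and put $x=(z-a)/t$. Since $\|a-c\|\le25\varepsilon$, we have $\Delta(z)=t$. So (6) follows from Lemma 2.4.

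Fix $\omega>0$ and take $\lambda,\nu,x_n$ from Lemma 6.1. The first convergence in (13) is uniform on the compact set $D-a$. Put $s_n=\varepsilon/n$. Replacing $\{x_n\}$ by a subsequence, we may assume that
$$\langle Jx_n,d\rangle\le\lambda\langle Jx,d\rangle+s_n^2,\qquad d\in D-a.\tag{14}$$
Let $a+d_n$ be a nearest point to $a+s_nx_n$, chosen by Definition 2.2 when $a+s_nx_n\notin A$. Then $\|d_n\|\le2s_n$ and $a+d_n\in D$. By (3) and (1), $\langle Jx,d_n\rangle\le8Ks_n^2$. Hence (14) gives $\langle Jx_n,d_n\rangle\le9Ks_n^2$.

The vectors $v_n=x_n-d_n/s_n$ therefore satisfy $\|v_n\|\le1$ and $\langle Jx_n,v_n\rangle\to1$. Uniform convexity implies that $\|v_n-x_n\|\to0$. For large $n$ we thus have $v_n\ne0$ and
$$\big\|a+d_n+v_n/\|v_n\|-b\big\|\ge1 .$$
It follows that $\liminf\|x_n-(b-a)\|\ge1$. By (2), (13) and (1),
$$\lambda\langle Jx,b-a\rangle\le K(\nu\ell^2+\ell^p).$$
The same holds for $b'$. Averaging, we get $\Gamma(\ell)\le K(\omega\ell^2+\ell^p/\lambda)$.

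Letting $N\to\infty$ in Lemma 4.1 and using $p>2$, we obtain $\varrho(c,A)\le4K\omega\varepsilon^2$. As $\omega$ is arbitrary, $c\in A$. □

## 7. Proofs of Theorems 3.3, 3.4

The next lemma is the fixed point argument of Vlasov [13], adapted to nearly best approximations; compare Kainen, Kůrková and Vogt [8].

**Lemma 7.1.** *Let $A\subset E$ be closed, $A_0\subset A$ be nonempty and compact, $\|x\|=1$ and $t,\theta>0$. Let $z=a+tx$ with $a\in P(z,A)$, and put*
$$W=\overline{\operatorname{co}}\left\{z+\theta\,\frac{z-k}{\|z-k\|}\ \middle|\ k\in A_0\right\}.$$
*Suppose that for each $\delta>0$ there is a continuous map $\xi:W\to A_0$ with $\|w-\xi(w)\|\le\varrho(w,A)+\delta$ on $W$. Then $\varrho(a+(t+\theta)x,A)\ge t+\theta$.*

**Proof.** The set $W\subset\mathfrak B_\theta(z)$ is convex and compact. By Schauder's theorem there is $w\in W$ with
$$w=z+\theta\,\frac{z-\xi(w)}{\|z-\xi(w)\|}.$$
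For this point, $\varrho(w,A)+\delta\ge\|w-\xi(w)\|=\theta+\|z-\xi(w)\|\ge\theta+t$. Letting $\delta\to0$ and using compactness, we find $w\in W$ such that
$$t+\theta\le\varrho(w,A)\le\|w-a\|\le\|w-z\|+\|z-a\|\le\theta+t .$$
Strict convexity of the norm forces $w=z+\theta x$. □

**Proof of Theorem 3.3.** (i) After a dilation we may assume that $A_0=A\cap\mathfrak B_4(a_*)$ is compact and that $P(\cdot,A)$ is single-valued on $\mathfrak B_2(a_*)$. On this ball the projection has a closed graph and takes values in $A_0$, so it is continuous. Lemma 7.1 with $\theta=1$ shows that $A$ is $1$-supported on $\mathfrak B_1(a_*)$.

Let $r\le\varepsilon_p/2$ and $a_0,a_1\in A\cap\mathfrak B_r(a_*)$. For $\varepsilon=\varepsilon_p$ the ball $U$ of Proposition 4.2 lies in $\mathfrak B_1(a_*)$, and $D=A\cap U$ is compact. Proposition 4.2 or 6.2 gives $\frac{a_0+a_1}2\in A$. The set $A\cap\mathfrak B_r(a_*)$ is closed and midpoint convex, hence convex.

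(ii) Let $A\in\mathcal S(\mathfrak B_R)$. By Proposition 2.1, part (i) applies at every point of $A$. A closed connected subset of a normed space is convex if each of its points has a convex relative neighborhood; this is the Tietze–Nakajima theorem as extended by Klee [9]. So the components of $A$ are convex. If $a,a'\in A$ and $\|a-a'\|<2R$, the metric projection maps $[a,a']$ continuously onto a path in $A$ from $a$ to $a'$. Thus different components are at distance at least $2R$.

Conversely, suppose that the components have the stated properties. Let $x$ be a unit proximal normal at a point $a$ of a component $A'$. Then $\varrho(a+Rx,A')\ge R$, since $A'$ is closed and convex. For $a'\in A\setminus A'$ we have $\|a+Rx-a'\|\ge2R-R=R$. Proposition 2.1 gives $A\in\mathcal S(\mathfrak B_R)$. □

For compact sets in atomless $L_p$, information at a single distance already implies the support condition.

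**Lemma 7.2.** *Let $\mu$ be atomless, let $A\subset L_p(\mu)$ be compact, and put $\Sigma=\{z\mid\varrho(z,A)=1\}$. If $P(\cdot,A)$ has a continuous selection $f$ on $\Sigma$, then $A\in\mathcal S(\mathfrak B_1)$.*

**Proof.** Let $x$ be a unit proximal normal at $a\in A$. Choose $t\in(0,1)$ with $a\in P(a+tx,A)$, and let $\beta\in(t,1)$. Define $W$ as in Lemma 7.1, with $A_0=A$ and $\theta=\beta-t$. Then $\varrho(w,A)\le\beta$ on $W$.

Take unit vectors $y_n$ with disjoint supports $G_n$. We have $\|1_{G_n}v\|\to0$ uniformly on the compact set $W-A$. Hence, given $0<\delta<(1-\beta^p)/3$, some $y=y_n$ satisfies
$$\big|\,\|v+\tau y\|^p-\|v\|^p-\tau^p\,\big|\le\delta,\qquad v\in W-A,\quad0\le\tau\le2.\tag{15}$$

Put $\tau_0=(2\delta)^{1/p}$ and fix $w\in W$. By (15), the function $\tau\mapsto\varrho(w+\tau y,A)$ is less than $1$ at $\tau_0$ and greater than $1$ at $2$. Suppose that it equals $1$ at $\tau\in[\tau_0,2]$, and let $k\in P(w+\tau y,A)$. Then $\|w-k\|^p\le1-\tau^p+\delta<1$. By convexity, $\|w+\tau'y-k\|<1$ for $0\le\tau'<\tau$.

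Consequently there is exactly one $\tau(w)\in[\tau_0,2]$ with $w+\tau(w)y\in\Sigma$. The function $\tau(\cdot)$ is bounded and has a closed graph, so it is continuous. For the continuous map $\xi(w)=f(w+\tau(w)y)$, two applications of (15) give
$$\|w-\xi(w)\|^p\le1-\tau(w)^p+\delta\le\varrho(w,A)^p+2\delta .$$
As $\delta$ is arbitrarily small, Lemma 7.1 yields $\varrho(a+\beta x,A)\ge\beta$. Let $\beta\to1$ and apply Proposition 2.1. □

**Proof of Theorem 3.4.** We may take $R=1$. Under (iii), Theorem 3.3 gives $A\in\mathcal S(\mathfrak B_{R'})$ for some $R'>1$. Then (i) and (ii) follow from Proposition 2.1.

Assume (i). We claim that $P(\cdot,A)$ is single-valued on $\Sigma$. Suppose that $z\in\Sigma$ has nearest points $k\ne k'$. The unit functionals $J(z-k)$ and $J(z-k')$ are different, so there is $v$ with
$$\langle J(z-k),v\rangle<0<\langle J(z-k'),v\rangle .$$
The first inequality gives $z+\tau v\in X$ for small $\tau>0$. By the second inequality, the continuity of $J$ and (2), there is a neighborhood $V$ of $k'$ such that $\|z+\tau v-w\|>1$ for all $w\in A\cap V$ and $\tau>0$. This contradicts (i) at $z$.

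Since $P(z,A)=A\cap\mathfrak B_1(z)$ on $\Sigma$, each of (i) and (ii) provides the selection required in Lemma 7.2. Thus $A\in\mathcal S(\mathfrak B_1)$. By Theorem 3.3 and compactness, $A$ has finitely many components, they are convex, and their pairwise distances are at least $2$.

It remains to exclude points $k,k'$ in different components with $\|k-k'\|=2$. Their midpoint would lie in $\Sigma$, because a point of $A$ at distance less than $1$ from it would belong to both components. So it would be a point of $\Sigma$ with two nearest points, which is impossible under (i). Under (ii), the map $a(\cdot)$ would send $[k,k']\subset X$ onto a path in $A$ whose ends are within distance $1$ of $k$ and $k'$. This path would join the two components, which is also impossible. □

## 8. The role of the exponent and of atoms

**Proposition 8.1.** *Let $1<p<\infty$ and $\dim L_p(\mu)\ge2$. If $p\le2$, or if $\mu$ has an atom, then some nonconvex compact arc in $L_p(\mu)$ belongs to $\mathcal S(\mathfrak B_1)$.*

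**Proof.** Consider $A=\{se_1+s^2e_2\mid1\le s\le2\}$ with linearly independent $e_1,e_2$. Clearly $\gamma_A(\varepsilon)\le M\varepsilon^2$ for some $M$.

Let $p\le2$. Then the modulus of convexity of $L_p$ is bounded below by a positive multiple of $\varepsilon^2$. So, for small $R$, the function $\gamma_A$ does not exceed the modulus of convexity of $\mathfrak B_R$. By [6, Lemma 8.2] this implies $A\in\mathcal S(\mathfrak B_R)$, and we take $R^{-1}A$.

Let $p>2$. Take for $e_1$ the normalized indicator of an atom, and let $e_2$ vanish on this atom. Let $x$ be a unit proximal normal at the point with parameter $s$. Put $\alpha=\langle Jx,e_1\rangle$ and $\beta=\langle Jx,e_2\rangle$. For the chord $d$ leading to the parameter $s+h\in[1,2]$ we have
$$\langle Jx,d\rangle=(\alpha+2s\beta)h+\beta h^2,\qquad Q_x(d)\ge|\alpha|^{\frac{p-2}{p-1}}h^2\ge|\alpha|h^2 .$$
Since $x$ is a proximal normal, $(\alpha+2s\beta)h\le0$. If $\langle Jx,d\rangle>0$, then $\alpha+\tau\beta=0$ for some $\tau$ between $2s$ and $2s+h$. As $\tau\ge2$, we get $|\beta|\le|\alpha|/2$, and so $2\langle Jx,d\rangle\le Q_x(d)$. Lemma 2.3 completes the proof. □

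Thus, among the spaces $L_p(\mu)$ with $1<p<\infty$ and dimension at least two, all compact connected members of $\mathcal S(\mathfrak B_1)$ are convex exactly when $p>2$ and $\mu$ is atomless. By Proposition 2.1, the conclusion of Theorem 3.4 also fails in all the other cases.
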